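# Sweep Clipper: Optimal Submodular Maximization on Almost Every Stream Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone submodular maximization under a cardinality constraint $k$, one pass with small memory achieves ratio $1/2$ on every order of the stream and $1-1/e$ on average over orders. Both ratios are optimal. We show that the optimal ratio on *almost every* order is a third constant, $2-\sqrt2\approx0.586$. It is attained by "sweep clipper", a two-threshold algorithm that stores $O(k/\epsilon)$ elements and reaches $2-\sqrt2-\epsilon$ except with probability exponentially small in $k$. A variant does not need the length of the stream and meets the bound at all times simultaneously. Any larger ratio is missed on a constant fraction of the orders by every algorithm with sublinear memory. For each ratio strictly between $1/2$ and $2-\sqrt2$, the optimal failure probability with memory $b$ is $(k/b)^{\Theta(k)}$. Evaluating infeasible sets is essential: without it, no ratio above $1/2$ holds on almost every order.

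## 1 Introduction

A summary of a large data set is often computed by maximizing a set function with diminishing returns. For $f:2^V\to\mathbb R$, write $f(v|A)=f(A\cup\{v\})-f(A)$. We assume that $f(\emptyset)=0$, that $f(v|A)\ge0$, and that $f(v|A)$ does not increase as $A$ grows. Thus $f$ is normalized, monotone and submodular. The task is to approximate

$$f(S^*)=\max_{S\subseteq V,\ |S|\le k}f(S).\tag{1}$$

The offline greedy algorithm achieves ratio $1-1/e$ [11].

In the streaming setting the elements arrive as $v_1,\dots,v_n$. An algorithm with *memory* $b$ holds at most $b$ elements between arrivals. It may evaluate $f$ on any subset of the held elements and the arriving one, and its summary must consist of such elements. Our hardness results put no limit on its running time or on other information it keeps.

A stream is read once, in one order. A guarantee on the average order is therefore of limited use, because an unlucky run cannot be repeated. This paper asks on what fraction of the $n!$ orders a given ratio $\rho$ can be achieved. Define the *order complexity*

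$$\Phi(\rho)=\inf_{\text{algorithms}}\ \sup_f\ \Pr\big[f(S)<\rho f(S^*)\big].\tag{2}$$

Here $k,b,n$ are fixed, and the probability is over a uniformly random order and the coins of the algorithm.

### 1.1 Related Work

The question comes from the stream clipper algorithm of Zhou and Bilmes [13], which uses two thresholds and a buffer. They observed that it performs about as well as offline greedy on random orders. They also gave conditions on an order, stated in terms of the run on that order, for a ratio $1-\alpha$ above $1/2$. The term "order complexity" is theirs, but they did not count the orders that meet these conditions. They also stressed that $n$ may be unknown and that a summary may be requested at any time.

For the worst order, sieve-streaming [3] achieves $1/2-\epsilon$, and sieve-streaming++ [7] does so with memory $O(k/\epsilon)$. Norouzi-Fard et al. [12] proved that $1/2$ is optimal when only feasible sets are evaluated. For unrestricted evaluations, Huang et al. [6] proved hardness $2-\sqrt2$, and Feldman et al. [4] improved it to $1/2$.

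For the average order, Norouzi-Fard et al. [12] first exceeded $1/2$, using thresholds that change over time. Agrawal et al. [2] reached $1-1/e-\epsilon$ in expectation. Liu et al. [9] obtained $1-1/e-\epsilon-o(1)$, as $k\to\infty$, with memory $O(k/\epsilon)$, and proved that $1-1/e$ is optimal. Abdi et al. [1] recently reached this expected ratio with irrevocable decisions. To our knowledge, no ratio above $1/2$ was known to hold with probability tending to one.

The constant $2-\sqrt2$ also describes how well a greedy sequence withstands the later addition of unknown elements. This was shown for composable core-sets by Mirrokni and Zadimoghaddam [10], and for consistent maximization by Fu et al. [5]. Both run offline greedy for more than $k$ steps, which requires repeated access to the data.

### 1.2 Our Approach

The table gives $\Phi(\rho)$ for fixed $\rho$, large $k$, memory $b\ge C_\rho k$, and streams that are sufficiently long compared with $b$.

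| Ratio | $\Phi(\rho)$ | Source |
|---|---|---|
| $\rho<1/2$ | $0$ | [3, 7] |
| $1/2<\rho<2-\sqrt2$ | $(k/b)^{\Theta(k)}$ | Theorems 1 and 4 |
| $2-\sqrt2<\rho<1-1/e$ | at least $1-\frac{1-\rho}{\sqrt{2\rho-1}}-o(1)$, and bounded away from $1$ | Theorem 3 and [9] |
| $\rho>1-1/e$ | $1-o(1)$ | essentially [9] |

The main result is the algorithm of Theorem 1. It has the same memory and evaluation cost as sieve-streaming++, up to constants, and it overcomes two obstacles.

The first is that a single valuable element may arrive very late, and no concentration bound excludes this. We collect such elements in a small set $R$ using a fixed high threshold, which works on every order. We then need a buffer that complements *every* possible $R$.

A greedy sequence of length about $\sqrt2\,k$ or more would be such a buffer. The second obstacle is that a pass shows each optimal element only once, which in the usual random-order analysis pays for only $k$ greedy steps.

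We fill the buffer with a threshold $\tau(t)$ that falls as the elapsed fraction $t$ of the stream grows. The key observation is that if $t\,\tau(t)$ is nondecreasing, then the optimal elements that have already passed have average marginal gain at most the *current* threshold. Any excess over the threshold must therefore lie in the remaining $1-t$ fraction of the stream. There it is collected at speed $1/(1-t)$ rather than $1$. This speed-up is enough to reach $2-\sqrt2$.

## 2 Sweep Clipper

We first give a naïve version that knows $n$ and an estimate of $f(S^*)$, then remove both assumptions, and then state the bounds. All proofs are in the appendix.

### 2.1 Naïve Sweep Clipper

Let $\epsilon\le1/20$ with $1/\epsilon$ an integer. Put $L=17/\epsilon$, $q=102/121$ and $\tau^+=4/\epsilon$. The falling thresholds are

$$\tau_j=\frac Lj\quad\Big(\tfrac{11}{17}L\le j\le L\Big),\qquad \tau_j=\tau_{j+1}+\frac q{L-j}\quad\Big(1\le j<\tfrac{11}{17}L\Big).\tag{3}$$

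Values are measured in a unit $u$. We call $u$ *correct* if

$$(2+\sqrt2)u\le f(S^*)<(1+\epsilon)(2+\sqrt2)u .$$

Since $2/(2+\sqrt2)=2-\sqrt2$, the goal is a summary of value about $2u$.

**Algorithm 1** `naive_sweep_clipper`

*Input:* $(v_1,\dots,v_n)$, $k$, $\epsilon$, $u$. *Initialize:* $R\leftarrow\emptyset$, $B\leftarrow\emptyset$.

1. Throw $n$ balls independently and uniformly into $L$ bins. Cut the stream into consecutive windows $1,\dots,L$ whose lengths are the bin loads.
2. For each arriving element $v$, in window $j$, do lines 3 and 4.
3. If $|R|<k$ and $f(v|R)\ge\tau^+u/k$, add $v$ to $R$.
4. If $|B|<3k$ and $f(v|B)\ge\tau_ju/k$, append $v$ to $B$.
5. At the end, write $B=(a_1,a_2,\dots)$ and compute $g_i=f(a_i\,|\,R\cup\{a_1,\dots,a_{i-1}\})$.
6. Return $S$, consisting of $R$ and the $k-|R|$ elements of $B$ with the largest $g_i$ (all of $B$ if there are fewer).

The random windows of line 1 are taken from [2, 9].

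### 2.2 Advanced Sweep Clipper

Let $S_t^*$ be an optimal set for the first $t$ elements.

**Unknown optimum.** We guess the unit as in [3, 7]. Sieve-streaming++ is deterministic, uses memory $O(k)$ and $O(\log 2k)$ evaluations per element, and provides a nondecreasing estimate $\Lambda_t$ with

$$f(S_t^*)/3\le\Lambda_t\le f(S^*_t).$$

When $v_t$ arrives we first update $\Lambda_t$. We keep one copy of Algorithm 1 for each power $u$ of $1+\epsilon$ in $[\Lambda_t/4,\,3k\Lambda_t]$. A copy starts empty when its unit enters this range and is deleted when the unit leaves it. All copies share their windows, and the best summary is returned.

**Unknown length.** Call the integers $\lfloor(1+\epsilon^2)^i\rfloor$, $i\ge0$, *horizons*. Each unit keeps one set $R$ for the whole stream and one buffer per horizon. The buffer of horizon $N$ reads only positions $\lfloor\epsilon^2N\rfloor+1,\dots,N$, which are cut into their own $L$ windows.

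A request at time $t\ge2$ is answered by lines 5 and 6 with the largest horizon $N(t)\le t-1$. Smaller horizons are deleted. At time $1$ we return $\{v_1\}$.

### 2.3 Approximation Bound

Put $\Delta_j=\tau_j-\tau_{j+1}$ for $j<L$. The thresholds were chosen to have the following properties.

**Lemma 1.**

1. $1+\sqrt2\le\tau_1<3$, $\tau_L=1$, and $0<\Delta_j\le2.4/L$.
2. $j\tau_j$ is nondecreasing in $j$.
3. $(L-j)\Delta_j\le\min\{q,\ \tau_j(\tau_j-1)\}$.

In the next two lemmas, $f$ is scaled so that $u=1$. Let $B_j$ be the buffer after window $j$. The *surplus* $X_j\ge0$ is the sum of $f(v|B)-\tau_j/k$ over the elements appended in window $j$, where $B$ is the buffer just before $v$.

**Lemma 2.** *Fix a set $O$ of at most $k$ stream elements. Except with probability $L\,e^{-\Omega(\epsilon^6k)}$, every $j$ with $|B_j|<3k$ satisfies*

$$\sum_{o\in O}\min\{f(o|B_j),\ \tau^+/k\}\ \le\ \tau_j+(L-j)X_j+\epsilon.\tag{4}$$

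The factor $L-j$, in place of $L$, is the speed-up described in Section 1.2.

For any set $R$, let $\mathrm{val}(R,B)$ be $f(R)$ plus the sum of the $k$ largest numbers $g_i$ of line 5, padded with zeros if necessary. The next lemma extends the supporting-line argument for greedy sequences [5, 10] to sequences with surplus.

**Lemma 3.** *Consider any order, any windows, any set $R$ and any $\delta\ge0$. Suppose that every $j$ with $|B_j|<3k$ satisfies*

$$f(R\cup B_j)+\tau_j+(L-j)X_j\ \ge\ 2+\sqrt2-\delta.\tag{5}$$

*Then $\mathrm{val}(R,B)\ge2-\delta-\epsilon$.*

Together they give the main theorem.

**Theorem 1.** *Given $n$ but no estimate of $f(S^*)$, sweep clipper uses memory $O(k/\epsilon)$. It makes $O(\epsilon^{-1}\log 2k)$ evaluations per element and $O(k/\epsilon)$ at the end. On a uniformly random order,*

$$\Pr\big[f(S)<(2-\sqrt2-2\epsilon)f(S^*)\big]\le O(1/\epsilon)\,e^{-\Omega(\epsilon^6k)}.$$

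**Theorem 2.** *Given neither $n$ nor an estimate of $f(S^*)$, sweep clipper uses memory $O(k\epsilon^{-3}\log(1/\epsilon))$. On a uniformly random order its summaries $S_t$ satisfy*

$$f(S_t)\ge(2-\sqrt2-8\epsilon)f(S_t^*)\quad\text{for all }t\le n\text{ simultaneously,}$$

*except with probability $O(\epsilon^{-3}\log 2k\,\log 2n)\,e^{-\Omega(\epsilon^6k)}$.*

**Remarks:** For fixed $\epsilon$, Theorem 2 is effective as soon as $k\gg\log\log n$. It covers request times chosen by someone who watches the stream. For known $n$, we can run the algorithms of [7] and [9] next to sweep clipper. This gives one algorithm with memory $O(k/\epsilon)$ that is asymptotically optimal on the worst order, on almost every order, and on the average order.

## 3 Order Complexity

### 3.1 Ratios Above $2-\sqrt2$

**Theorem 3.** *Let $k\to\infty$ with $k\le b=o(n)$, and fix any algorithm with memory $b$. For each statement below there is an instance on which it holds.*

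1. *For fixed $0<\alpha<\sqrt2-1$, the ratio $1-\alpha$ is reached with probability at most $\alpha/\sqrt{1-2\alpha}+o(1)$. This remains true if the ratio is measured against the offline greedy solution.*
2. *A fixed ratio $\rho>2-\sqrt2$ is maintained at all times with probability $o(1)$.*
3. *A fixed ratio $\rho>1-1/e$ is reached with probability $o(1)$.*
4. *If the algorithm evaluates only sets of size at most $k+1$, then for fixed $0<\alpha<1/2$ the ratio $1-\alpha$ is reached with probability at most $2\alpha+o(1)$.*

**Remarks:** The bound in part 1 is below $1$ exactly when $1-\alpha>2-\sqrt2$. So the constant in Theorems 1 and 2 is optimal. It is also the best high-probability guarantee for the relative utility $f(S)/f(S_{greedy})$ measured in [13]. Part 4 applies to stream clipper and to the algorithms of [9, 12].

Our instances adapt the three-colour construction of [6], which is also used in [5], by tuning it to the arrival time of the special element. The hiding argument is from [9], and part 3 is essentially their result. The instance for part 4 is of the type used in [12].

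In the other direction, Markov's inequality shows that the algorithm of [9] misses the ratio $1-\alpha$ with probability at most $(1/e+\epsilon+o(1))/\alpha$. This completes the third row of the table.

### 3.2 Ratios Between $1/2$ and $2-\sqrt2$

In this range we can say how much reliability extra memory buys.

**Theorem 4.** *For each $\rho\in(1/2,\,2-\sqrt2)$ there are constants $c,C>0$ such that, whenever $b\ge Ck$:*

1. *$\Phi(\rho)\le(k/b)^{ck}$ for all $k\ge1$ and all $n$.*
2. *$\Phi(\rho)\ge(k/b)^{Ck}$ if $k\ge C$ and $n\ge k(b/k)^C$.*

**Remarks:** By part 2, the failure probability $e^{-\Theta(k)}$ of sweep clipper is optimal for linear memory. Part 1 combines Lemma 3 with the sample-and-prune idea of [8] and ends with an exhaustive search. It also covers small $k$, where Theorem 1 says nothing.

## 4 Conclusion

One pass with small memory guarantees exactly $2-\sqrt2$ on almost every order, both for one request and for all requests at once. A fixed high threshold, a falling low threshold and a final selection from the buffer suffice. Between $2-\sqrt2$ and $1-1/e$ we have shown that the fraction of bad orders is bounded away from $0$ and $1$, but its exact value remains open.

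## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] S. Agrawal, M. Shadravan, C. Stein. Submodular secretary problem with shortlists. ITCS 2019.

[3] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD 2014.

[4] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC 2020.

[5] S. Fu, Q. Zhang, D. Tao. A sharp barrier of consistent submodular maximization: any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.

[6] C.-C. Huang, N. Kakimura, S. Mauras, Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.

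[7] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, A. Karbasi. Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. ICML 2019.

[8] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.

[9] P. Liu, A. Rubinstein, J. Vondrák, J. Zhao. Cardinality constrained submodular maximization for random streams. NeurIPS 2021.

[10] V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC 2015.

[11] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 14, 1978.

[12] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. ICML 2018.

[13] T. Zhou, J. Bilmes. Stream clipper: scalable submodular maximization on stream. arXiv:1606.00389, 2016.

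## A Proof of Lemma 1

Let $j_0=11L/17$. Then $\tau_{j_0}=17/11$ and $\tau_{j_0}(\tau_{j_0}-1)=q$.

For $j_0\le j<L$, the product $j\tau_j$ equals $L$, and $\Delta_j\le L/j^2\le(17/11)^2/L<2.4/L$. Also

$$(L-j)\Delta_j\le L(L-j)/j^2=\tau_j(\tau_j-1)\le q .$$

For $j<j_0$, we have $(L-j)\Delta_j=q\le\tau_j(\tau_j-1)$ and $\Delta_j\le17q/(6L)<2.4/L$. Moreover $j\Delta_j\le11q/6=17/11\le\tau_{j+1}$, which rearranges to $j\tau_j\le(j+1)\tau_{j+1}$.

Finally, $\tau_1=\frac{17}{11}+q\sum_{i=6L/17+1}^{L-1}\frac1i$. Since $L\ge340$,

$$1+\sqrt2<2.416<\tfrac{17}{11}+q\ln\tfrac{340}{121}\le\tau_1\le\tfrac{17}{11}+q\ln\tfrac{17}6<3.\qquad\blacksquare$$

## B Proof of Lemma 2

We drop the test $|B|<3k$ from line 4. This changes nothing up to any window $j$ with $|B_j|<3k$.

**Revealing the order.** The order and the windows can be generated together as follows. Give each element $v$ an independent uniform label $J_v\in\{1,\dots,L\}$. Sort by label, and break ties by an independent uniform permutation $\pi$.

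Condition on $\pi$, and scan all *slots* $(i,v)$ by increasing $i$ and then by $\pi$. If $f(v|B)\ge\tau_i/k$ at slot $(i,v)$, we *probe* $v$: we reveal whether $J_v=i$, and if so we append $v$ to $B$. At other slots we reveal nothing. This produces exactly the buffer of Algorithm 1.

Given the history, the label of an element outside $B$ is uniform over the windows in which it has not been probed. So a probe that follows $y$ failed probes of the same element succeeds with probability $1/(L-y)$.

**A supermartingale.** Fix $j$. For $o\in O$, let $y_o$ be the current number of failed probes of $o$. Before slot $(j,o)$, put

$$U_o=\frac{L\tau_j}{L-y_o}\ \text{ if }o\notin B,\qquad U_o=0\ \text{ if }o\in B.$$

At slot $(j,o)$, let $m_o=\min\{kf(o|B),\tau^+\}$, computed before any probe. Then freeze $U_o$ at

$$U_o=-(L-j)(m_o-\tau_j)\ \text{ if $o$ is appended at this slot},\qquad U_o=m_o\ \text{ otherwise.}$$

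We claim that $U=\sum_oU_o$ is a supermartingale. There are three kinds of slot at which $U_o$ can change.

*A probe in a window $i<j$.* It fails with probability $(L-y_o-1)/(L-y_o)$, so the conditional mean of $U_o$ is unchanged.

*Slot $(j,o)$ without a probe.* If $o\in B$, then $U_o$ stays $0$. Otherwise the new value $m_o$ is below $\tau_j$, and the old value is at least $\tau_j$.

*Slot $(j,o)$ with a probe.* Let $d=j-1-y_o$ be the number of earlier windows in which $o$ was not probed. If $d>0$, the last such window $i$ satisfies $i\ge d$, and $m_o<\tau_i$ by submodularity. By Lemma 1(2),

$$d\,m_o\le i\tau_i\le j\tau_j .$$

The bound $d\,m_o\le j\tau_j$ also holds when $d=0$. The conditional mean of the new value is therefore

$$\frac{(d+L-j)m_o-(L-j)(m_o-\tau_j)}{L-y_o}=\frac{d\,m_o+(L-j)\tau_j}{L-y_o}\le\frac{L\tau_j}{L-y_o}.$$

This proves the claim.

**Concentration.** Initially $U\le k\tau_j$. It changes only at the slots of elements of $O$. At most $kL$ of these slots change it by at most $3L$ each, and the at most $k$ slots of window $j$ change it by at most $2L\tau^+$ each. The squares of these bounds sum to $O(k/\epsilon^4)$. By Azuma's inequality, $U\le k\tau_j+\epsilon k$ after window $j$, except with probability $e^{-\Omega(\epsilon^6k)}$.

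Now consider the final values. An element $o$ appended in window $j$ has $f(o|B_j)=0$ and contributes at least $(m_o-\tau_j)/k$ to $X_j$. Every other $o$ has $U_o\ge\min\{kf(o|B_j),\tau^+\}$. Hence

$$U\ge\sum_{o\in O}\min\{kf(o|B_j),\tau^+\}-(L-j)kX_j .$$

This gives (4) for this $j$. A union bound over $j$ finishes the proof. $\blacksquare$

## C Proof of Lemma 3

Let $W=\mathrm{val}(R,B)$ and suppose that $W<2-\delta-\epsilon$. Let $\lambda/k$ be the $k$-th largest $g_i$, and put $c=W-\lambda$. Then $c=f(R)+\sum_i(g_i-\lambda/k)_+$, so $0\le\lambda\le W<2$. With $s_j=|B_j|/k$,

$$f(B_j)\le f(R\cup B_j)\le c+\lambda s_j\qquad\text{for all }j.\tag{6}$$

We will show that $\lambda>0$ and $\lambda c\ge\lambda(2-\lambda)$. Then $W\ge2$, a contradiction.

**Every window has a long buffer or a large surplus.** Put $\ell=\sqrt2+\lambda$, $\tau_{L+1}=1$, and $Y_j=\lambda s_j+(L-j)X_j\ge0$. We claim that

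$$Y_j\ge(\ell-x)_+\qquad\text{for all }x\ge\tau_{j+1}.\tag{7}$$

If $|B_j|<3k$, then (5), (6) and Lemma 1(1) give

$$Y_j\ge2+\sqrt2-\delta-\tau_j-c>\ell-\tau_j+\epsilon\ge\ell-\tau_{j+1}.$$

If $|B_j|=3k$, then $3\le f(B_j)\le c+3\lambda<2+2\lambda$, so $\lambda>1/2$. Thus $Y_j\ge3\lambda>\lambda+1>\ell-1$. This proves (7). In particular $\lambda s_L=Y_L\ge\ell-1>0$, so $\lambda>0$.

Window $j$ adds $\tau_j(s_j-s_{j-1})+X_j$ to $f(B)$, where $s_0=0$. Summing by parts and applying (6) gives, for every $p$,

$$c\ \ge\ f(B_p)-\lambda s_p=(\tau_p-\lambda)s_p+\sum_{j<p}\Delta_js_j+\sum_{j\le p}X_j.\tag{8}$$

**Case 1: $\lambda>1$.** Let $p<L$ be the last index with $\tau_p\ge\lambda$. Put $\Delta'_j=\Delta_j$ for $j<p$, and $\Delta'_p=\tau_p-\lambda\le\Delta_p$. By Lemma 1(3), $(L-j)\Delta'_j\le q<\lambda$. Hence $\lambda(\Delta_j's_j+X_j)\ge\Delta_j'Y_j$. Using (7), (8) and $\tau_1\ge1+\sqrt2$,

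$$\lambda c\ge\sum_{j\le p}\Delta_j'Y_j\ge\int_\lambda^{1+\sqrt2}(\ell-x)\,dx=1-\frac{(\lambda-1)^2}2\ge\lambda(2-\lambda).$$

**Case 2: $\lambda\le1$.** Put $q_j=(L-j)\Delta_j$. Then $\lambda(\Delta_js_j+X_j)\ge\min\{1,\lambda/q_j\}\,\Delta_jY_j$. Since $\ell\le\tau_1$, inequalities (7) and (8) with $p=L$ give

$$\lambda c\ \ge\ (1-\lambda)(\ell-1)+\frac{(\ell-1)^2}2-E\ =\ \lambda(2-\lambda)+\frac{(1-\lambda)^2}2-E,$$

where

$$E=\sum_{j<L:\ q_j>\lambda}\Big(1-\frac\lambda{q_j}\Big)\int_{\tau_{j+1}}^{\tau_j}(\ell-x)_+\,dx .$$

It remains to show that $E\le(1-\lambda)^2/2$. If $\lambda\ge q$, then $E=0$.

Let $\lambda<q$, and consider $j$ with $q_j>\lambda$. By Lemma 1(3),

$$\lambda-\tau_j<\min\{q-\tau_j,\ \tau_j(\tau_j-2)\}\le-\tfrac{85}{121}.$$

For the last step, use the first term when $\tau_j\ge17/11$ and the second when $1\le\tau_j\le17/11$. It follows that

$$\ell-\tau_{j+1}\le\sqrt2-\tfrac{85}{121}+\tfrac{2.4}{340}<0.72 .$$

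So the integrals in $E$ are over disjoint intervals to the right of $\ell-0.72$. Since $0.72^2<0.529<4q(1-q)$,

$$E\le\Big(1-\frac\lambda q\Big)\frac{0.72^2}2\le2(1-q)(q-\lambda)\le\frac{(1-\lambda)^2}2 .$$

The last step is the inequality of arithmetic and geometric means. $\blacksquare$

## D Proof of Theorem 1

**Resources.** If $u>3k\Lambda_t$, every element seen so far has value below $u/k$. A copy with this unit would therefore still be empty, and starting it late does not change its run. A unit that is correct at time $t$ satisfies $f(S_t^*)/4<u\le f(S_t^*)$, so its copy exists at that time.

Let $C$ be the set $R$ or $B$ of a copy with unit $u$. Its first $\min\{|C|,k\}$ elements have value at least $\min\{|C|,k\}\,u/k$, and this value is at most $3\Lambda_t$. So $|C|\le3k\Lambda_t/u$ whenever $u>3\Lambda_t$. These bounds form a geometric series with sum $O(k/\epsilon)$. The $O(1/\epsilon)$ remaining copies hold at most $4k$ elements each.

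There are $O(\epsilon^{-1}\log2k)$ copies, and each makes $O(1)$ evaluations per element. Lines 5 and 6 make $O(1)$ evaluations per stored element.

**Ratio.** Assume $f(S^*)>0$, take the correct unit, and scale it to $1$. Then $|R|\tau^+/k\le f(R)\le f(S^*)<4$, so $|R|<\epsilon k$. The size test of line 3 therefore never fails, and

$$f(v|R)<\tau^+/k\qquad\text{for every element $v$ seen so far.}\tag{9}$$

Apply Lemma 2 with $O=S^*$. On its event, for every $j$ with $|B_j|<3k$,

$$2+\sqrt2\le f(R\cup B_j)+\sum_{o\in S^*}f(o|R\cup B_j)\le f(R\cup B_j)+\tau_j+(L-j)X_j+\epsilon .$$

Lemma 3 gives $\mathrm{val}(R,B)\ge2-2\epsilon$. By submodularity, $f(S)$ is at least $f(R)$ plus the sum of the selected $g_i$. Hence

$$f(S)\ge(1-\epsilon)\,\mathrm{val}(R,B)\ge\frac{(1-\epsilon)^2}{1+\epsilon}(2-\sqrt2)f(S^*)\ge(2-\sqrt2-2\epsilon)f(S^*).\qquad\blacksquare$$

## E Proof of Theorem 2

At time $t$, the only horizons in use are $N(t)$ and those in $[t,\,t/\epsilon^2]$. There are $O(\epsilon^{-2}\log(1/\epsilon))$ of them, and each needs memory $O(k/\epsilon)$ by Appendix D.

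We may assume $k\ge\epsilon^{-2}$, since otherwise the probability bound is trivial. Let $u(t)$ be the correct power of $1+\epsilon$ at time $t$, with $u(t)=0$ if $f(S_t^*)=0$. Call $t\ge2$ a *checkpoint* if $u(t)>0$ and either $t=2$ or $(N(t),u(t))\ne(N(t-1),u(t-1))$.

**One checkpoint.** Condition on $v_t$ and on the unordered set $\{v_1,\dots,v_{t-1}\}$. This determines whether $t$ is a checkpoint. It also determines $S_t^*$, under a fixed tie-breaking rule, and $u(t)$, which we scale to $1$. The first $t-1$ elements are still in uniformly random order.

Let $N=N(t)$. The next horizon is at least $t$ and at most $(1+\epsilon^2)(N+1)$, so $t-1-N\le2\epsilon^2N$. The buffer of horizon $N$ thus skips at most a $3\epsilon^2$ fraction of the first $t-1$ positions. By Hoeffding's inequality, it skips at most $1+4\epsilon^2k\le5\epsilon^2k$ elements of $S_t^*$, except with probability $e^{-2\epsilon^4k}$.

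Condition also on the set of elements that this buffer reads, and apply Lemma 2 to the part of $S_t^*$ in that set. Both good events hold except with probability $(L+1)e^{-\Omega(\epsilon^6k)}$.

Suppose they hold, and take any time $t'\ge t$ before the next checkpoint. The buffer is the same and the unit is still correct, so $|R|<\epsilon k$ and (9) holds at time $t'$. The skipped elements of $S_t^*$ have total gain at most $5\epsilon^2\tau^+=20\epsilon$ given $R$. Thus (5) holds with $\delta=21\epsilon$. As in Appendix D,

$$f(S_{t'})\ge(1-\epsilon)(2-22\epsilon)\ge(2-\sqrt2-8\epsilon)f(S^*_{t'}).$$

**All checkpoints.** Summing over $t$, the failure probability is at most $(L+1)e^{-\Omega(\epsilon^6k)}$ times the expected number of checkpoints.

The horizon changes $O(\epsilon^{-2}\log2n)$ times. For the unit, let $\mu_t=\max_{i\le t}f(\{v_i\})$. It increases at time $t$ with probability at most $1/t$. Since $\mu_t\le f(S_t^*)\le k\mu_t$, the nondecreasing unit $u(t)$ changes $O(\epsilon^{-1}\log2k)$ times while $\mu_t$ is constant. So the expected number of checkpoints is $O(\epsilon^{-2}\log2k\,\log2n)$. $\blacksquare$

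## F Proof of Theorem 3

**The function.** Fix $\beta\in[0,1]$ and a small $\theta>0$. Put

$$\gamma=\frac1{\sqrt{1+\beta^2}},\qquad\lambda=1-\beta\gamma,\qquad x^*=\frac{\gamma-\lambda}\lambda .$$

Then $0<\lambda\le\gamma\le1$ and $\gamma^2+\lambda^2=2\lambda$. Let $G(x)=\gamma-\lambda x$ on $[0,x^*]$ and $G(x)=\lambda e^{x^*-x}$ for $x\ge x^*$.

The function $G$ is positive, decreasing, convex, continuously differentiable and $1$-Lipschitz. It satisfies $G+G'=\lambda(x^*-x)_+$. Put $P(x)=\int_x^\infty G$. Then $P(0)=(\gamma^2+\lambda^2)/(2\lambda)=1$, and $P-G=\int_x^\infty(G+G')$ is nonnegative and nonincreasing.

The ground set has one special element $w$. A uniformly random set of $K=O(k)$ other elements is red, and the rest are blue. For a set $A$, let $x$ be its number of blue elements divided by $k$. Let $r$ be its number of red elements divided by $k$, capped at $1$. Define

$$Q_0=P(x)-\int_0^rG(x+\min\{y,\theta\})\,dy,\qquad Q_1=(1+\theta-r)\,G(x+\theta).$$

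Put $f(A)=1-Q_0$ if $w\notin A$, and $f(A)=1-Q_1$ if $w\in A$. Then $f(\emptyset)=0$.

The function $f$ is monotone and submodular because each of the following is nonnegative, and nonincreasing in both $x$ and $r$.

- $-\partial_rQ_0=G(x+\min\{r,\theta\})$.
- $-\partial_xQ_0$. This equals $G(x+r)$ for $r\le\theta$. For $r\ge\theta$ it equals $(G+(r-\theta)G')(x+\theta)$, a convex combination of $G$ and $G+G'$.
- $-\partial_rQ_1=G(x+\theta)$ and $-\partial_xQ_1=-(1+\theta-r)G'(x+\theta)$.
- The gain of $w$, which is
$$Q_0-Q_1=(P-G)(x+\theta)+\int_{\min\{r,\theta\}}^\theta\big(G(x+y)-G(x+\theta)\big)\,dy .$$
The integrand is nonincreasing in $x$ by convexity of $G$.

**Values.** The set of $w$ and $k-1$ red elements has value at least $1-\theta-1/k$.

For $\beta>0$, small $\theta$ and large $k$, greedy finds such a set. Indeed, $f(\{w\})\ge1-\gamma-\theta>1/k$, so $w$ is picked first. After that, a red element gains $G(\theta)/k$ and a blue one gains at most $(1+\theta)\lambda/k$. The former is larger because $\gamma>\lambda$.

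Next let $y_0\in[0,1]$, and let $A$ have at most $k$ elements, at most $(1-y_0)k$ of them red. With $y=1-r\in[y_0,1]$ we have $x\le y$, so

$$f(A)\le1-(y+\theta)G(y+\theta)\le1-yG(y)+\theta\le1-y_0G(y_0)+\theta.\tag{10}$$

The last step uses $(yG)'\ge G+G'\ge0$ on $[0,1]$.

**Hiding the red elements.** Let $h=\lfloor\theta k\rfloor$. A set without $w$ and with at most $h$ red elements has value $1-P(|A|/k)$. Run the algorithm against this colour-blind function until $w$ arrives. The sets it holds are independent of the colouring.

Consider the first time at which the held and arriving elements together include more than $h$ red ones. The arriving element and $h$ of the held elements must then be red. The probability that such a time exists is at most

$$n\binom bh\Big(\frac K{n-1}\Big)^{h+1}\le2K\Big(\frac{e\,bK}{h(n-1)}\Big)^h=o(1).$$

If there is no such time, the true run agrees with the colour-blind run. So with probability $1-o(1)$ the algorithm holds at most $\theta k$ red elements when $w$ arrives. In each part below, averaging over the colouring yields a fixed instance.

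**Part 1.** Take $K=k$ and $\alpha/\sqrt{1-2\alpha}<\beta<1$. By convexity of $G$ and the choice of $\beta$,

$$\beta G(\beta)\ge\beta(\gamma-\lambda\beta)=\beta\big(\sqrt{1+\beta^2}-\beta\big)>\alpha .$$

With probability $1-\beta-2\theta-o(1)$, the element $w$ arrives after position $(\beta+2\theta)n$, at most $(1-\beta-\theta)k$ red elements follow it, and hiding succeeds. The output then has at most $(1-\beta)k$ red elements.

By (10), its value is at most $1-\beta G(\beta)+\theta$. For small $\theta$ and large $k$, this is below $(1-\alpha)(1-\theta-1/k)$. Now let $\theta\to0$ and $\beta\to\alpha/\sqrt{1-2\alpha}$.

**Part 2.** Take $\beta=1$, so that $G(1)=\sqrt2-1$, and take $K=\lceil k/\theta\rceil$. With probability $1-2\theta-o(1)$, at least $k$ red elements precede $w$ and hiding succeeds.

Request a summary just after $w$ arrives. The optimum of the prefix is at least $1-\theta-1/k$. By (10) with $y_0=1-\theta$, the summary has value at most $2-\sqrt2+2\theta$. Let $\theta\to0$.

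**Part 3.** Take $\beta=0$ and $K=k$, and omit $w$. Then $G(x)=P(x)=e^{-x}$, and hiding lasts to the end of the stream. The output has value at most $1-1/e$ with probability $1-o(1)$. The red set has value $1-\theta e^{-\theta}$.

**Part 4.** Take $K=k$ and use instead the monotone submodular function

$$f(A)=|A\cap\mathrm{red}|+\min\big\{k+1,\ |A\cap\mathrm{blue}|+(k+1)\mathbf 1[w\in A]\big\}.$$

Every permitted evaluation before $w$ returns $|A|$, so the hiding argument applies. The optimum is at least $2k$.

Take $2\alpha<\beta<1$. As in part 1, with probability $1-\beta-2\theta-o(1)$ the output has at most $(1-\beta)k$ red elements. Its value is then at most $(2-\beta)k+1$, which is below $(1-\alpha)2k$ for large $k$. Let $\theta\to0$ and $\beta\to2\alpha$. $\blacksquare$

## G Proof of Theorem 4

Constants in this section may depend on $\rho$.

### G.1 Upper Bound

**The algorithm.** Fix a small $\epsilon$, and put $\eta=\sqrt{k/b}$ and $\mathcal K=\{\lceil i\epsilon k\rceil:1\le i\le1/\epsilon\}$. Change line 1 so that a ball lands in each of the $L$ windows with probability $\eta/L$, and otherwise in a final *late* segment.

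Units and the sets $R$ are maintained on the whole stream as before. For each unit and each $k'\in\mathcal K$, build a buffer $B^{k'}$ on the $L$ windows, using line 4 with $k'$ in place of $k$. By the argument of Appendix D, this takes memory $O(k)$.

A late element $v$ is a *violator* for the unit $u$ if $f(v|B_j^{k'})\ge\tau_ju/k'$ for some $k'$ and $j$ with $|B_j^{k'}|<3k'$. Each copy with $u\le\Lambda_t/\epsilon$ stores its arriving violators, up to $b'$ of them. There are $O(1)$ such copies at any time, so we can take $b'=\Omega(b)$ within total memory $b$. The output is the best set of at most $k$ stored elements.

**Failure events.** Take the correct unit and scale it to $1$. More than $\epsilon^2k$ elements of $S^*$ fall in the windows with probability at most $2^k\eta^{\epsilon^2k}$.

Next fix $k'$ and $j$, and reveal the labels as in Appendix B. Every probe succeeds with conditional probability at least $\eta/L$. If $|B^{k'}_j|<3k'$, then fewer than $3k$ probes succeeded in window $j$. By submodularity, every violator for $(k',j)$ was probed in that window. So there are $z$ or more such violators with probability at most $\Pr[\mathrm{Bin}(z,\eta/L)<3k]$.

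Take $z=\lfloor b'/(L|\mathcal K|)\rfloor$. The mean of this binomial variable is $\Omega(\sqrt{bk})$, and it is at least $6k$ when $C$ is large. By Chernoff's bound and a union bound, the store overflows with probability $e^{-\Omega(\sqrt{bk})}$.

For large $C$, the two failure probabilities sum to at most $(k/b)^{ck}$.

**Ratio.** Suppose neither failure occurs, and split $S^*$ into four parts.

- The elements in the windows. By (9), they gain at most $4\epsilon$ in total given $R$.
- The late elements that arrive while $\Lambda_t<\epsilon$. Their joint value is at most $3\epsilon$.
- The set $O_1$ of remaining violators. All of them are stored.
- The set $O_2$ of all other elements.

Put $R'=R\cup O_1$. If $O_2=\emptyset$, then $f(R')\ge2+\sqrt2-7\epsilon$.

Otherwise let $k'$ be the least member of $\mathcal K$ with $k'\ge|O_2|$. Then $k'\le|O_2|+\epsilon k$. Since $O_2$ contains no violator, every $j$ with $|B_j^{k'}|<3k'$ satisfies

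$$2+\sqrt2\le f(R'\cup B_j^{k'})+\tau_j+7\epsilon .$$

Lemma 3, with budget $k'$, gives a set $T\subseteq B^{k'}$ with $|T|\le k'$ and $f(R'\cup T)\ge2-8\epsilon$.

In both cases, some stored set of size at most $(1+2\epsilon)k$ has value at least $2-8\epsilon$. By submodularity, its best subset of size at most $k$ keeps a $1/(1+2\epsilon)$ fraction of this value. The ratio is $2-\sqrt2-O(\epsilon)$, which is at least $\rho$ for small $\epsilon$.

### G.2 Lower Bound

We use a nested coverage function in the style of [4]. The class sizes are chosen so that the adversarial order is not too unlikely.

**The function.** Since $\rho>1/2$, there are constants $\theta,\zeta\in(0,1)$ and an integer $p$ with

$$\frac1{1+e^{-\theta}}+e^{-\theta p}+2\zeta<\rho\,(1-e^{-\theta p}).\tag{11}$$

Define the concave function

$$\Psi(x)=\sum_{j=1}^pe^{-\theta(j-1)}(1-e^{-\theta})\big(1-e^{-\theta(x_1+\dots+x_j)}\big).$$

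Summing the geometric series gives $\Psi(\mathbf 1)\le1/(1+e^{-\theta})$. Let $d_j=\partial_j\Psi(\mathbf 1)>0$ and $k_j=\lfloor kd_j/\sum_id_i\rfloor$. If $x\ge0$ and $\sum_jx_jk_j\le k$, then for large $k$ concavity gives

$$\Psi(x)\le\Psi(\mathbf 1)+\sum_jd_j(x_j-1)\le\Psi(\mathbf 1)+\zeta.\tag{12}$$

Put $Z=\lceil2\theta pb/(\zeta k)\rceil$, which is at least $2$ for large $C$, and put $N=Zk$. The ground set consists of classes $V_1,\dots,V_p$ with $|V_j|=2NZ^{p-j}$, padded with elements of value zero. The classes have at most $4kZ^p\le k(b/k)^C$ elements in total.

Choose independent uniform subsets $O_j\subseteq V_j$ of sizes $k_j$, and call their elements *hidden*. On an auxiliary probability space with measure $\nu$, take independent events $E_v$ with $\nu(E_v)=1-e^{-\theta/k_j}$ for $v\in V_j$. Let $U_j$ be the event that no $E_o$ with $o\in O_1\cup\dots\cup O_{j-1}$ occurs. Define

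$$f(A)=\nu\Big(\bigcup_j\ \bigcup_{v\in A\cap V_j}(E_v\cap U_j)\Big).$$

This is a weighted coverage function. Its restriction to $V_1\cup\dots\cup V_j$ does not depend on $O_j$. The hidden elements form a feasible set of value $1-e^{-\theta p}$.

Suppose a feasible set $A$ has $h_j$ hidden elements and $x_jk_j$ other elements in $V_j$. A point of $U_j\setminus U_{j+1}$ can be covered only by classes $1,\dots,j$. So the non-hidden elements cover measure at most $\Psi(x)+\nu(U_{p+1})$. Each hidden element of $V_j$ adds at most $\theta/k_j$. By (12),

$$f(A)\le\frac1{1+e^{-\theta}}+\zeta+e^{-\theta p}+\theta\sum_j\frac{h_j}{k_j}.\tag{13}$$

**The bad orders.** Let $F_j$ be the set of the first $N$ arrivals from $V_j$. Let $\mathcal E$ be the event that, for all $j$, the set $F_j$ precedes all of $V_{j+1}\cup\dots\cup V_p$ and contains $O_j$.

The later classes have at most $2|V_j|/Z$ elements, and $N\le|V_j|/2$. So $F_j$ precedes them with probability at least $(1+4/Z)^{-N}\ge e^{-4k}$. These events are independent over $j$, because the interleaving of $V_j$ with the later classes is independent of the order within their union.

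Given the order, $O_j\subseteq F_j$ has probability at least $((N-k)/|V_j|)^{k_j}\ge(4Z^p)^{-k_j}$. Therefore

$$\Pr[\mathcal E]\ge e^{-4pk}(4Z^p)^{-k}.$$

Condition on $\mathcal E$ and on the order. The sets $O_j$ are then independent uniform $k_j$-subsets of the sets $F_j$. Until the last element of $F_j$ has been processed, the run does not depend on $O_j$. At that moment the algorithm holds at most $k_jb/N$ elements of $O_j$ in expectation, and it never sees another one.

For the output, the last term of (13) thus has expectation at most $\theta pb/N\le\zeta/2$. It is at most $\zeta$ with probability at least $1/2$. In that case, by (11), the ratio $\rho$ is missed. Averaging over the hidden sets gives

$$\Phi(\rho)\ge\tfrac12e^{-4pk}(4Z^p)^{-k}\ge(k/b)^{Ck}$$

for large $C$. $\blacksquare$
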